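# SHARP PERTURBATION THRESHOLDS FOR THE EXACT SUBDIFFERENTIAL FORMULA OF THE SUPREMUM FUNCTION IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a compactly indexed, upper semicontinuous family of convex functions on $\mathbb R^n$, the subdifferential of the supremum $f$ is the convex hull of the subdifferentials of the active functions restricted to $\operatorname{dom}f$. For other families this formula can fail everywhere. We determine how large the constants added to the functions must be in order to restore it. Given $\beta_k\downarrow0$, every family of proper convex functions can be made to satisfy the formula at all points, by shifting countably many members by at most $\beta_1,\beta_2,\dots$, if and only if $\sum\beta_k^{n/2}=\infty$. No compactness, continuity, or closedness is assumed. The exponent becomes $(n-1)/2$ for families whose supremum is attained on its domain. It is also $(n-1)/2$ if the goal is the KKT rule, for all finite convex objectives, for systems with a strong Slater point. At the critical exponent, as the shifts $b_t$ become uniformly small, the infimum of $\sum|b_t|^{n/2}$ is at most an explicit constant times the integral of $\sqrt{\det\nabla^2f}$ over the interior points of $\operatorname{dom}f$ where the supremum is not attained. Equality holds for affine families.

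**Key words.** supremum function, subdifferential calculus, semi-infinite optimization, right-hand side perturbations, Alexandrov Hessian

**AMS subject classifications.** 26B25, 49J52, 52A27, 90C34

## 1. Introduction

This paper concerns the supremum

$$f:=\sup_{t\in T}f_t \tag{1}$$

of an arbitrary family of proper convex functions $f_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, and the formula

$$\partial f(x)=\operatorname{co}\Big\{\bigcup_{t\in T(x)}\partial(f_t+\mathrm I_{\operatorname{dom}f})(x)\Big\}, \tag{2}$$

where $T(x):=\{t\in T\mid f_t(x)=f(x)\}$. We call the family *exact* if (2) holds at every point.

Correa, Hantoute, and López [5, Theorem 3], continuing the work of Valadier [19], proved exactness when $T$ is compact and the functions $t\mapsto f_t(z)$, $z\in\operatorname{dom}f$, are upper semicontinuous (usc). If $\operatorname{ri}(\operatorname{dom}f_t)\cap\operatorname{dom}f\ne\emptyset$ for the active indices, the Moreau–Rockafellar rule turns (2) into

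$$\partial f(x)=\operatorname{co}\Big\{\bigcup_{t\in T(x)}\partial f_t(x)\Big\}+\mathrm N_{\operatorname{dom}f}(x).$$

Without compactness, (2) may fail at every point, as it does for the constants $f_t=-1/t$, $t=1,2,\dots$. The known results for general families therefore change the formula. Some use approximate subdifferentials, almost active indices, and closures, as in [13] and, recently, [4]. Others adjoin new functions, indexed by a compactification of $T$ [6, 7]. Likewise, KKT conditions with finitely many active constraints are obtained for general systems by assuming a Farkas–Minkowski-type property [9, 11].

We keep the formula and ask how much the data must change. The only change allowed is to replace $f_t$ by $f_t+b_t$, with bounded constants $b_t$. This leaves $\operatorname{dom}f$ and all the sets $\partial(f_t+\mathrm I_{\operatorname{dom}f})(x)$ as they were. For a constraint system it is the usual right-hand side perturbation [3]. One perturbation has to work at all points at once, and the resulting formula describes the subdifferential of the perturbed supremum.

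Let $\beta_k\downarrow0$. We prove in Theorem 5 that every family on $\mathbb R^n$ can be made exact, by shifting a sequence of its members by at most $\beta_1,\beta_2,\dots$, if and only if

$$\sum_k\beta_k^{n/2}=\infty .$$

Thus shifts of size $\varepsilon k^{-2/n}$ always suffice, however small $\varepsilon>0$ is, and no faster power does. For families whose supremum is attained on its domain, the necessary and sufficient condition is

$$\sum_k\beta_k^{(n-1)/2}=\infty .$$

By Theorem 6, the second condition also decides whether every convex system with a strong Slater point can be perturbed so that the KKT rule holds for all finite convex objectives. Theorem 7 shows that the perturbations producing an exact family are residual in $\ell^p(T)$ for $p>n/2$, while there may be none for $p\le n/2$.

At the critical exponent we study the cost of an individual family $\mathcal F=(f_t)_{t\in T}$,

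$$\kappa(\mathcal F):=\lim_{\delta\downarrow0}\ \inf\Big\{\sum_{t\in T}|b_t|^{n/2}\ \Big|\ \sup_t|b_t|\le\delta,\ (f_t+b_t)_{t\in T}\text{ is exact}\Big\}. \tag{3}$$

Theorem 10 shows that it equals the cost of merely making the supremum attained almost everywhere in $\operatorname{int}(\operatorname{dom}f)$. It also gives

$$\kappa(\mathcal F)\le\frac{\Gamma(1+n/2)}{(2\pi)^{n/2}}\int_{\{x\in\operatorname{int}(\operatorname{dom}f)\,\mid\,T(x)=\emptyset\}}\sqrt{\det\nabla^2f(x)}\,dx, \tag{4}$$

**with equality for every family of affine functions**. Here $\nabla^2f$ is the Alexandrov Hessian, and the integral is an outer integral if the set is not measurable. So the obstruction to the first-order formula (2) is of second order. Kinks, the boundary of the domain, and the lack of lower semicontinuity contribute nothing to it.

Several earlier ideas enter the proofs. Compactifying the index set is the method of [6]. We adjoin $f$ itself at infinity, which is possible because [5, Theorem 3] requires no continuity of the members and involves no closure. Raising functionals by small decreasing amounts, so that only finitely many matter locally, is a device from polyhedral renorming [8]. For finite-valued $f$ it easily gives some uniformly small perturbation that is exact; the issues here are the sharp size and the absence of regularity. The exponent $(n-1)/2$, and our use of proximal coordinates, have their counterpart in Dudley's approximation of convex bodies [10]. The square root of the Gauss curvature governs best Hausdorff approximation by polytopes [18, 2]. Those formulas contain a covering density, which is absent from (4) because the shifts may have different sizes.

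A generic property of linear semi-infinite programs with bounded coefficients, namely strong uniqueness, is proved in [12]. We know of no earlier thresholds or cost formula for (2). Their form was suggested by the Weyl–von Neumann–Kuroda and Kato–Rosenblum theorems [14, Chapter X], and by Voiculescu's formula [20], on diagonalizing operators by small perturbations. No operator theory is used below.

Section 2 fixes the notation, and section 3 reduces exactness to a covering problem. Section 4 contains the summability conditions and the KKT rule. Section 5 is devoted to the critical exponent.

## 2. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\#J$ for the cardinality of $J$. The symbols $\operatorname{co}$, $\operatorname{int}$, $\operatorname{ri}$, and $\operatorname{cl}$ have their usual meaning [16], with $\operatorname{co}\emptyset=\emptyset$. The indicator function and the normal cone of $A$ are $\mathrm I_A$ and $\mathrm N_A$, and $\operatorname{dom}\partial f:=\{x\mid\partial f(x)\neq\emptyset\}$. "Null" and "almost every" refer to Lebesgue measure.

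A *family* $\mathcal F=(f_t)_{t\in T}$ consists of proper convex functions on $\mathbb R^n$, indexed by a nonempty set. We always assume that $D:=\operatorname{dom}f\ne\emptyset$, since otherwise both sides of (2) are empty. We set

$$g_t:=f_t+\mathrm I_D .$$

For $b\in\ell^\infty(T)$, the family $\mathcal F^b:=(f_t+b_t)_{t\in T}$ has supremum $f^b$, with domain $D$, and active sets $T^b(x)$. We write $b\in c_0(T)$ if $\{t\mid|b_t|>\varepsilon\}$ is finite for every $\varepsilon>0$.

The inclusion "$\supset$" in (2) always holds. Hence the set

$$E:=\{x\in D\mid\text{(2) fails at }x\}$$

is contained in $\operatorname{dom}\partial f$. Moreover,

$$T(x)\neq\emptyset\ \text{ and }\ \partial f(x)\text{ is a singleton}\quad\Longrightarrow\quad x\notin E. \tag{5}$$

Indeed, $\partial f(x)+\mathrm N_D(x)=\partial f(x)$ then forces $\mathrm N_D(x)=\{0\}$, so $x\in\operatorname{int}D$. For $t\in T(x)$, the set $\partial g_t(x)$ is therefore a nonempty subset of $\partial f(x)$.

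If $\varphi$ is proper and convex, $v\in\partial\varphi(x)$, and $w\in\partial\varphi(y)$, then

$$\varphi(y)-\varphi(x)-\langle v,y-x\rangle\le\langle w-v,y-x\rangle\le\tfrac14|(y+w)-(x+v)|^2. \tag{6}$$

The first step is the subgradient inequality at $y$, and the second is $4\langle a,a'\rangle\le|a+a'|^2$. The point $x+v$ is Minty's coordinate [15] on the graph of $\partial\varphi$.

We use the following case of the result quoted in the introduction.

**Theorem 1** ([5, Theorem 3]). *If $T$ is a compact Hausdorff space and $t\mapsto f_t(z)$ is usc for every $z\in D$, then $\mathcal F$ is exact.*

Finally, $\widehat T:=T\cup\{\infty\}$ denotes the one-point compactification of the discrete space $T$. The point $\infty$ is isolated when $T$ is finite.

## 3. First results on perturbed families

To make a family exact, it is enough to raise its supremum strictly on $E$.

**Proposition 2.** *Let $b\in c_0(T)$, $b\ge0$, and $x\in D$. If $f^b(x)>f(x)$ or $x\notin E$, then $\mathcal F^b$ satisfies (2) at $x$.*

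*Proof.* Put $h_t:=f_t+b_t$ for $t\in T$, and $h_\infty:=f$. Since $b\ge0$, this family, indexed by $\widehat T$, has supremum $f^b$. For $z\in D$ the map $t\mapsto h_t(z)$ is usc, because $h_t(z)\le f(z)+b_t$ and $b\in c_0(T)$. Theorem 1 gives

$$\partial f^b(x)=\operatorname{co}\Big\{V\cup\bigcup_{t\in T^b(x)}\partial g_t(x)\Big\},$$

where $V=\emptyset$ if $f^b(x)>f(x)$, and $V=\partial f(x)$ if $f^b(x)=f(x)$. In the first case we are done. In the second, $b\ge0$ gives $T(x)\subset T^b(x)$. Since $x\notin E$, the set $V$ lies in the convex hull of the other sets and can be dropped. ∎

Given $\eta>0$, we call a set $A\subset D$ *$\eta$-flat* if it is bounded and some affine function $\ell\le f$ satisfies $f\le\ell+\eta$ on $A$.

**Lemma 3.** *Let $\ell\le f$ be affine, $A\subset D$ bounded, and $\eta>0$. There is $J\subset T$ with $\#J\le n+1$ such that $\max_{t\in J}f_t>\ell-\eta$ on $A$. In particular, if $A$ is $\eta$-flat, some such $J$ satisfies*

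$$\max_{t\in J}f_t+2\eta>f\quad\text{on }A .$$

*Proof.* We first argue as in the proof of [5, Proposition 1]. Each $\operatorname{cl}g_t$ is proper and agrees with $f_t$ on $\operatorname{ri}D$ [16, Theorem 7.4]. Fix $x_0\in\operatorname{ri}D$. For $y\in\operatorname{cl}D$ and $0<\lambda<1$, the point $y_\lambda:=\lambda y+(1-\lambda)x_0$ belongs to $\operatorname{ri}D$. Thus

$$\ell(y_\lambda)\le f(y_\lambda)=\sup_t(\operatorname{cl}g_t)(y_\lambda)\le\lambda\sup_t(\operatorname{cl}g_t)(y)+(1-\lambda)f(x_0).$$

Letting $\lambda\uparrow1$, we obtain $\sup_t\operatorname{cl}g_t\ge\ell$ on $\operatorname{cl}D$.

Choose $R$ with $A\subset R\mathbb B$. The compact convex sets

$$\{y\in R\mathbb B\cap\operatorname{cl}D\mid(\operatorname{cl}g_t)(y)\le\ell(y)-\eta\},\qquad t\in T,$$

have no common point. By Helly's theorem, some $n+1$ or fewer of them have no common point. The conclusion follows because $f_t\ge\operatorname{cl}g_t$ on $D$. ∎

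From now on, $\beta=(\beta_k)_{k\ge1}$ is a nonincreasing sequence of positive numbers tending to $0$. We write $b\preceq\beta$ if $b$ vanishes outside a finite or infinite sequence of distinct indices $t_1,t_2,\dots$ and $|b_{t_k}|\le\beta_k$ for all $k$. This implies $b\in c_0(T)$.

**Proposition 4.** *Let $d\in\{0,\dots,n\}$. Let $A$ be a countable union of sets $A_i\subset\operatorname{dom}\partial f$, each carrying a selection $v(x)\in\partial f(x)$ and a map $\zeta:A_i\to\mathbb R^d$ such that*

$$f(y)-f(x)-\langle v(x),y-x\rangle\le|\zeta(y)-\zeta(x)|^2\quad\text{for all }x,y\in A_i. \tag{7}$$

*If $\sum_k\beta_k^{d/2}=\infty$, there is $b\preceq\beta$, $b\ge0$, such that $f^b>f$ on $A$.*

*Proof.* After subdividing, we may assume that each $A_i$ is bounded and that $\zeta(A_i)$ lies in a unit cube $U_i\subset\mathbb R^d$. Put

$$\gamma_k:=\beta_{k(n+1)},\qquad r_k:=\sqrt{\gamma_k/(2n)}.$$

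Since $\beta$ is monotone, $\sum r_k^d=\infty$. Round each $\min\{r_k,1\}$ down to an integer power $s_k$ of $2$. Then $(s_k)$ is nonincreasing and $\sum s_k^d=\infty$.

Place nonoverlapping dyadic subcubes $Q_1,Q_2,\dots$, of sides $s_1,s_2,\dots$, in $U_1$. At each step the part not yet covered is a union of dyadic subcubes of the next size. We can therefore continue until $U_1$ is full, and by divergence this happens after finitely many steps. We then fill $U_2$ with the following cubes, and so on. When $d=0$, each $U_i$ is a point and takes one step.

If $Q_k$ was placed in $U_i$, let $B_k:=\{x\in A_i\mid\zeta(x)\in Q_k\}$. These sets cover $A$. By (7) and $ds_k^2\le\gamma_k/2$, each nonempty $B_k$ is $(\gamma_k/2)$-flat. Lemma 3 provides $J_k$, with $\#J_k\le n+1$, such that

$$\max_{t\in J_k}f_t+\gamma_k>f\quad\text{on }B_k .$$

Define $b_t:=\gamma_k$ if $k$ is the first integer with $t\in J_k$, and $b_t:=0$ if there is none. Then $b_t\ge\gamma_k$ for all $t\in J_k$, so $f^b>f$ on $A$.

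Finally, list the elements of $J_1,J_2,\dots$ without repetitions. An index that first occurs in $J_k$ has position $j\le k(n+1)$, and its shift is $\gamma_k\le\beta_j$. Hence $b\preceq\beta$. ∎

## 4. Sharp summability conditions

We begin with the two families that give the lower bounds. Shifts of both signs are allowed.

*Example 1.* Let $T=\mathbb Q^n$ and $f_w(x):=\langle w,x\rangle-\frac12|w|^2$. Then

$$f(x)=\tfrac12|x|^2,\qquad f(x)-f_w(x)=\tfrac12|x-w|^2 .$$

Suppose that $\sum_w|b_w|^{n/2}<\infty$. Each point is a limit of distinct indices and $b\in c_0(T)$, so $f^b\ge f$. The balls $\{x\mid|x-w|^2\le2|b_w|\}$ have finite total volume, so some $x$ lies in none of them. At this point $f_w(x)+b_w<f(x)$ for all $w$. Consequently

$$f^b(x)=f(x),\qquad x\in\partial f^b(x),\qquad T^b(x)=\emptyset, \tag{8}$$

and $\mathcal F^b$ is not exact.

*Example 2.* Let $n\ge2$, write $x=(u,s)\in\mathbb R^{n-1}\times\mathbb R$, and take $T=\mathbb R^{n-1}\times[0,\infty)$. Put $\ell_0:=0$, $\ell_r(s):=(1+r)s-r^2/2$ for $r>0$, and

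$$f_{w,r}(u,s):=\langle w,u\rangle-\tfrac12|w|^2+\ell_r(s).$$

The supremum is $f(u,s)=\frac12|u|^2+s^++\frac12(s^+)^2$. It is attained at the index $(u,s^+)$.

Suppose that $\sum|b_{w,r}|^{(n-1)/2}<\infty$. For each $r$, the vectors $w$ with $b_{w,r}=0$ are dense, so $f^b\ge f$. Choose $u$ outside the countably many balls $\{u\mid|u-w|^2\le2|b_{w,r}|\}$ with $b_{w,r}\ne0$. At $x=(u,0)$ we have

$$f(x)-f_{w,r}(x)=\tfrac12|u-w|^2+\tfrac12r^2 .$$

Hence $f^b(x)=f(x)$ and $T^b(x)=\{(u,0)\}$. The right-hand side of (2) for $\mathcal F^b$ is a single point, whereas $\partial f^b(x)\supset\partial f(x)=\{u\}\times[0,1]$. So $\mathcal F^b$ is not exact.

**Theorem 5.** *Let $\beta$ be a nonincreasing sequence of positive numbers tending to $0$.*

(a) *Every family $\mathcal F$ on $\mathbb R^n$ admits $b\preceq\beta$ with $\mathcal F^b$ exact if and only if $\sum_k\beta_k^{n/2}=\infty$.*

(b) *Every family $\mathcal F$ on $\mathbb R^n$ such that $T(x)\ne\emptyset$ for all $x\in D$ admits $b\preceq\beta$ with $\mathcal F^b$ exact if and only if $\sum_k\beta_k^{(n-1)/2}=\infty$.*

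*In both statements, $b$ can be chosen nonnegative when the series diverges.*

*Proof.* Necessity follows from Examples 1 and 2. For $n=1$ the series in (b) always diverges. For sufficiency, by Proposition 2, we only need to apply Proposition 4 to $A=E$, with $d=n$ in (a) and $d=n-1$ in (b).

(a) Choose any $v(x)\in\partial f(x)$ and put $\zeta(x):=x+v(x)$. Then (7) follows from (6).

(b) Let $x\in E$. By (5), the convex set $x+\partial f(x)$ contains a nondegenerate segment. It therefore meets one of the countably many hyperplanes

$$\{z\in\mathbb R^n\mid z_j=q\},\qquad1\le j\le n,\ q\in\mathbb Q. \tag{9}$$

Choose $v(x)\in\partial f(x)$ so that $x+v(x)$ lies on such a hyperplane, and split $E$ according to the hyperplane chosen. On each piece, let $\zeta(x)$ consist of the other $n-1$ coordinates of $x+v(x)$. Again (6) gives (7). ∎

We turn to the semi-infinite problem

$$(\mathcal P_b)\qquad\inf\{\varphi(x)\mid f_t(x)+b_t\le0,\ t\in T\}.$$

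We say that $\mathcal F^b$ has the *KKT property* if the following holds for every convex $\varphi:\mathbb R^n\to\mathbb R$ and every optimal solution $\bar x$ of $(\mathcal P_b)$. There are a possibly empty set $J\subset\{t\mid f_t(\bar x)+b_t=0\}$, with $\#J\le n$, and scalars $\lambda_t>0$ such that

$$0\in\partial\varphi(\bar x)+\sum_{t\in J}\lambda_t\,\partial g_t(\bar x)+\mathrm N_D(\bar x). \tag{10}$$

Whenever $\operatorname{ri}(\operatorname{dom}f_t)\cap D\ne\emptyset$, the sum rule allows us to write $\partial f_t$ instead of $\partial g_t$. The normal cone cannot be dispensed with. For instance, if $\sup|b_t|<1$, the system $tx-1+b_t\le0$, $t\in\mathbb N$, defines $(-\infty,0]$ and has no active constraint at $0$.

A *strong Slater point* of $\mathcal F$ is a point $x_0$ with $f(x_0)<0$.

**Theorem 6.** *Let $\beta$ be as in Theorem 5. Every family on $\mathbb R^n$ with a strong Slater point admits $b\preceq\beta$ such that $\mathcal F^b$ has the KKT property if and only if $\sum_k\beta_k^{(n-1)/2}=\infty$. In that case $b$ can be chosen nonnegative and so that a given strong Slater point is preserved.*

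*Proof.* Assume that the series diverges and that $f(x_0)<0$. Replacing $\beta_k$ by $\min\{\beta_k,-f(x_0)/2\}$ changes only finitely many terms. So we may assume that $\beta_1<-f(x_0)$.

Let $A:=\{x\in\operatorname{dom}\partial f\mid f(x)=0\}$. For $x\in A$ choose $v(x)\in\partial f(x)$. This vector is nonzero because $f(x_0)<0$. Hence there is $s(x)\ge1$ such that

$$z(x):=x+s(x)v(x)$$

lies on one of the hyperplanes (9). For $x,y\in A$, both $\langle v(x),x-y\rangle$ and $\langle v(y),y-x\rangle$ are nonnegative. Therefore

$$\begin{aligned}f(y)-f(x)-\langle v(x),y-x\rangle&=\langle v(x),x-y\rangle\\&\le\langle s(x)v(x)-s(y)v(y),x-y\rangle\le\tfrac14|z(x)-z(y)|^2 .\end{aligned}$$

Splitting $A$ according to the hyperplane, we can apply Proposition 4 with $d=n-1$. It gives $b\preceq\beta$, $b\ge0$, with $f^b>0$ on $A$. Also $f^b(x_0)<0$.

Let $\bar x$ solve $(\mathcal P_b)$. Apply the multiplier rule [16, Corollary 28.2.1] to the single constraint $f^b\le0$. There is $\lambda\ge0$ such that $\bar x$ minimizes $\varphi+\lambda f^b$ on $D$ and $\lambda f^b(\bar x)=0$. If $\lambda=0$, then (10) holds with $J=\emptyset$.

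If $\lambda>0$, then $f^b(\bar x)=0$ and $0\in\partial\varphi(\bar x)+\lambda\partial f^b(\bar x)$. In particular $\bar x\notin A$. So either $f(\bar x)<f^b(\bar x)$, or $\partial f(\bar x)=\emptyset$ and hence $\bar x\notin E$. By Proposition 2, $\mathcal F^b$ satisfies (2) at $\bar x$. Carathéodory's theorem for cones now yields (10).

Assume next that the series converges, so that $n\ge2$. Consider the system

$$\langle w,u\rangle-\tfrac12|w|^2-s\le0,\qquad w\in\mathbb Q^{n-1},$$

in the variables $(u,s)$. It has the strong Slater point $(0,1)$, and $D=\mathbb R^n$. Given $b\preceq\beta$, Example 1 in dimension $n-1$ provides a point $\bar u$ satisfying (8). Then $(\bar u,\frac12|\bar u|^2)$ solves $(\mathcal P_b)$ for $\varphi(u,s)=s-\langle\bar u,u\rangle$. No constraint is active there, so (10) fails. ∎

Above the critical exponent, exactness holds for most perturbations in the sense of Baire. For $p<1$ we give $\ell^p(T)$ its usual complete metric.

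**Theorem 7.** *Let $n/2<p\le\infty$. For every family $\mathcal F$ on $\mathbb R^n$, the set $\{b\in\ell^p(T)\mid\mathcal F^b\text{ is exact}\}$ contains a dense $G_\delta$ subset of $\ell^p(T)$. For $0<p\le n/2$ this set can be empty.*

*Proof.* The last assertion is Example 1. By Theorem 1 we may assume that $T$ is infinite. For $y\in D$ put

$$h^b(y):=\inf_{F\subset T\text{ finite}}\ \sup_{t\notin F}\,(f_t(y)+b_t)\in[-\infty,\infty).$$

This function satisfies the convexity inequality on $D$, and $h^b\le f^b$. It is unaffected by changing finitely many $b_t$.

For $m\in\mathbb N$, let $\mathcal A_m(b)$ be the set of affine functions $\ell$ with $|\nabla\ell|\le m$ and $\ell\le h^b$ on $D$. Let $G_m$ consist of those $b\in\ell^p(T)$ for which some $\theta>0$ satisfies

$$f^b\ge\ell+\theta\quad\text{on }D\cap m\mathbb B,\quad\text{for all }\ell\in\mathcal A_m(b).$$

The set $G_m$ is open: if $\|b'-b\|_\infty<\theta/3$, then $b'$ has the same property with $\theta/3$.

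To prove density, take $b\notin G_m$, so that $\mathcal A_m(b)\ne\emptyset$. The function $u:=\sup\mathcal A_m(b)$ is finite, convex, and $m$-Lipschitz, and $u\le f^b$. The points $y+w$, with $y\in m\mathbb B$ and $w\in\partial u(y)$, lie in $2m\mathbb B$. For small $\eta>0$, cover this ball by $O(\eta^{-n/2})$ balls of radius $\sqrt\eta$. By (6), there are $O(\eta^{-n/2})$ affine minorants of $u$ whose maximum is at least $u-\eta$ on $m\mathbb B$.

Apply Lemma 3 to $\mathcal F^b$ and each of these minorants. We obtain $F\subset T$, with $\#F=O(\eta^{-n/2})$, such that

$$\max_{t\in F}(f_t+b_t)>u-2\eta\quad\text{on }D\cap m\mathbb B .$$

Then $b':=b+3\eta\mathbf 1_F$ belongs to $G_m$, and $\|b'-b\|_p=O(\eta^{1-n/(2p)})$ tends to $0$ with $\eta$.

It remains to show that $\mathcal F^b$ is exact for $b\in\bigcap_mG_m$. Extend $\mathcal F^b$ to $\widehat T$ by the proper convex function $h_\infty$ equal to $\max\{h^b,f^b-1\}$ on $D$ and to $+\infty$ elsewhere. The supremum is still $f^b$, and Theorem 1 applies. So it suffices to show that $h_\infty$ has no subgradient at a point where it is active.

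Otherwise there are $x\in D$ and an affine $\ell\le h_\infty$ with $\ell(x)=h^b(x)=f^b(x)$. Let $y\in D$ and $y_s:=x+s(y-x)$. For small $s>0$, convexity gives $f^b(y_s)-1<\ell(y_s)$. Hence

$$\ell(y_s)\le h^b(y_s)\le(1-s)\ell(x)+s\,h^b(y),$$

that is, $\ell(y)\le h^b(y)$. For large $m$ we thus have $\ell\in\mathcal A_m(b)$, $x\in m\mathbb B$, and $\ell(x)=f^b(x)$. This contradicts $b\in G_m$. ∎

## 5. The cost of exactness at the critical exponent

We recall Alexandrov's theorem; see [1]. At almost every $x\in\operatorname{int}D$, the function $f$ is differentiable and there is a symmetric positive semidefinite matrix $H=\nabla^2f(x)$ such that, as $y\to x$,

$$\begin{gathered}f(y)=\ell_x(y)+\tfrac12\langle H(y-x),y-x\rangle+o(|y-x|^2),\\ \sup_{w\in\partial f(y)}|w-\nabla f(x)-H(y-x)|=o(|y-x|).\end{gathered} \tag{11}$$

Here $\ell_x:=f(x)+\langle\nabla f(x),\cdot-x\rangle$. The function $\det\nabla^2f$ is locally integrable on $\operatorname{int}D$, being the density of the absolutely continuous part of the Monge–Ampère measure. Hence so is

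$$\rho:=\sqrt{\det\nabla^2f}.$$

We call $x\in\operatorname{int}D$ *regular* if (11) holds and $x$ is a Lebesgue point of $\rho$. Almost every point of $\operatorname{int}D$ is regular. Put

$$\Omega:=\{x\text{ regular}\mid\rho(x)>0\},\qquad M:=\{x\in\operatorname{int}D\mid T(x)=\emptyset\}.$$

For an arbitrary $A\subset\mathbb R^n$, let

$$\mu(A):=\inf\Big\{\int_B\rho\,dx\ \Big|\ B\text{ measurable},\ A\cap\operatorname{int}D\subset B\subset\operatorname{int}D\Big\}.$$

The infimum is unchanged if $B$ is required to be open. The outer measure $\mu$ is continuous along increasing sequences of arbitrary sets, and $\mu(A)=\mu(A\cap\Omega)$.

Let $\alpha_n:=(2\pi)^{n/2}/\Gamma(1+n/2)$, the volume of $\sqrt2\,\mathbb B$. For $x\in\Omega$, the ellipsoid

$$C(x,\eta):=\{y\mid\tfrac12\langle\nabla^2f(x)(y-x),y-x\rangle\le\eta\}\quad\text{has volume}\quad\alpha_n\eta^{n/2}/\rho(x). \tag{12}$$

The first lemma shows that sets carrying no curvature cost nothing. Such a set may have positive measure, and may contain all the kinks of $f$ and all the boundary points of $D$ at which $f$ has a subgradient.

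**Lemma 8.** *Let $A\subset\operatorname{dom}\partial f$ be such that $A\cap\Omega$ is null. For every $\varepsilon>0$ there is $b\ge0$ with $\sum_tb_t^{n/2}<\varepsilon$ and $f^b>f$ on $A$.*

*Proof.* It suffices to cover $A$ by countably many sets, the $k$th being $\eta_k$-flat, with $\sum\eta_k^{n/2}$ arbitrarily small. Indeed, let $J_k$ be the corresponding index sets from Lemma 3. Put $b_t:=\sup\{2\eta_k\mid t\in J_k\}$, and $b_t:=0$ if $t$ lies in no $J_k$. Then $f^b>f$ on $A$, and

$$\sum_tb_t^{n/2}\le(n+1)2^{n/2}\sum_k\eta_k^{n/2}.$$

Let $P$ be the proximal mapping of $\operatorname{cl}f$. It is $1$-Lipschitz on $\mathbb R^n$, and both $P$ and $I-P$ are gradients of convex functions [16, section 31]. So the derivative $P'(z)$ exists almost everywhere, is symmetric, and has its eigenvalues in $[0,1]$. If $v\in\partial f(x)$, then $v\in\partial(\operatorname{cl}f)(x)$, and so $P(x+v)=x$. Hence $A=P(Z)$, where

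$$Z:=\{x+v\mid x\in A,\ v\in\partial f(x)\}.$$

*Step 1: for almost every $z\in Z$, the matrix $Q(z):=P'(z)(I-P'(z))$ is singular.* Let $A'$ be a null Borel set containing $A\cap\Omega$, the boundary of $D$, and the nonregular points of $\operatorname{int}D$. The area formula gives

$$\int_{P^{-1}(A')}|\det P'|\,dz=0 .$$

Thus $P'$ is singular almost everywhere on $P^{-1}(A')$.

Now let $z\in Z$ be a point of differentiability of $P$ with $x:=P(z)\notin A'$. Then $x$ is regular and $H=\nabla^2f(x)$ is singular. For $z'$ near $z$ we have $P(z')\in\operatorname{int}D$, and so $z'-P(z')\in\partial f(P(z'))$. The second expansion in (11) yields $I-P'(z)=HP'(z)$. Hence $I-P'(z)$ is singular, which completes Step 1.

*Step 2: a local covering.* Fix $\tau\in(0,1)$ and a point $z$ at which $Q=Q(z)$ exists and is singular. Write $L:=P'(z)$. For all sufficiently small $r$,

$$|P(z+h)-P(z)-Lh|\le\tau^2r\quad\text{whenever }|h|\le r. \tag{13}$$

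Take $z_1,z_2\in z+r\mathbb B$ and put $h:=z_2-z_1$, $x_i:=P(z_i)$, and $v_i:=z_i-x_i$. Then $x_2-x_1=Lh+e$ with $|e|\le2\tau^2r$. Since $\|I-2L\|\le1$ and $|h|\le2r$,

$$\langle v_2-v_1,x_2-x_1\rangle=\langle Qh,h\rangle+\langle(I-2L)h,e\rangle-|e|^2\le\langle Qh,h\rangle+4\tau^2r^2 .$$

Cut $z+r\mathbb B$ into at most $(3/\tau)^{n-1}$ columns parallel to a nonzero vector of $\ker Q$, with cross sections contained in cubes of side $\tau r$. If $z_1$ and $z_2$ lie in the same column, then $\langle Qh,h\rangle\le(n-1)\tau^2r^2$. By the first inequality in (6), $P$ maps the part of $Z$ in each column onto an $(n+3)\tau^2r^2$-flat set. So $P(Z\cap(z+r\mathbb B))$ has a covering by flat sets with

$$\sum_k\eta_k^{n/2}\le(3/\tau)^{n-1}\big((n+3)\tau^2r^2\big)^{n/2}=3^{n-1}(n+3)^{n/2}\,\tau r^n .$$

*Step 3: conclusion.* Let $U$ be an open ball. By Step 1 and Vitali's theorem, $Z\cap U$ is covered, up to a null set, by disjoint closed balls in $U$ to which Step 2 applies. Their total contribution is at most $c\,\tau\operatorname{vol}(U)$, where $c$ depends only on $n$.

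The null remainder can be covered by balls of radii $r_j$ with $\sum r_j^n$ arbitrarily small. By (6), $P$ maps the part of $Z$ in such a ball onto an $r_j^2$-flat set. Since $\tau$ is arbitrary, $P(Z\cap U)$ has coverings of the required kind with arbitrarily small sums. The same then holds for $A$, which is a countable union of such sets. ∎

The second lemma bounds the curvature in the region where one shifted affine function can reach $f$.

**Lemma 9.** *Let $x\in\Omega$ and $\theta>1$. There is $\eta_0>0$ with the following property. If $0<\eta\le\eta_0$, $\ell\le f$ is affine, and the set $K:=\{y\mid f(y)-\ell(y)\le\eta\}$ contains $x$, then*

$$\mu(K)\le\theta^n\alpha_n\eta^{n/2}.$$

*Proof.* Suppose that the inequality fails for some $\eta_j\downarrow0$ and $\ell_j$, with corresponding sets $K_j\ni x$. Define

$$u_j(h):=\eta_j^{-1}(f-\ell_x)(x+\sqrt{\eta_j}\,h),\qquad a_j(h):=\eta_j^{-1}(\ell_j-\ell_x)(x+\sqrt{\eta_j}\,h).$$

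By (11), $u_j$ converges locally uniformly to $q(h):=\frac12\langle\nabla^2f(x)h,h\rangle$. The affine functions $a_j$ satisfy $a_j\le u_j$ and $-1\le a_j(0)\le0$, so their coefficients are bounded. Along a subsequence they converge to an affine function $a\le q$ with $a(0)\ge-1$.

The set $W:=\{q-a\le\theta\}$ is an ellipsoid containing $0$ in its interior. Since $\min(q-a)\ge0$, its volume is at most $\alpha_n\theta^{n/2}/\rho(x)$. For large $j$ we have $u_j-a_j>1$ on the boundary of $W$. The convex set $\{u_j-a_j\le1\}$ contains $0$, and so it lies in $W$. Thus $K_j\subset x+\sqrt{\eta_j}\,W$. Since $x$ is a Lebesgue point of $\rho$,

$$\limsup_j\eta_j^{-n/2}\mu(K_j)\le\rho(x)\operatorname{vol}(W)\le\theta^{n/2}\alpha_n<\theta^n\alpha_n,$$

a contradiction. ∎

Define $\kappa_0(\mathcal F)$ as in (3), but with exactness replaced by the requirement that $T^b(x)\ne\emptyset$ for almost every $x\in\operatorname{int}D$. In both definitions $\inf\emptyset=+\infty$, and the infimum does not decrease as $\delta\downarrow0$.

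**Theorem 10.** *Every family $\mathcal F$ on $\mathbb R^n$ satisfies*

$$\kappa(\mathcal F)=\kappa_0(\mathcal F)\le\mu(M)/\alpha_n. \tag{14}$$

*If each $f_t$ agrees on $D$ with an affine function, then $\kappa(\mathcal F)=\mu(M)/\alpha_n$.*

*Proof.* We start with two observations.

(I) *Suppose that $0\le b'\le\delta$, that $\sum(b'_t)^{n/2}<\infty$, and that $f^{b'}>f$ at almost every point of $M\cap\Omega$. Then, for each $\varepsilon>0$, there is $b$ such that $\mathcal F^b$ is exact, $0\le b\le\delta$, and $\sum b_t^{n/2}\le\sum(b'_t)^{n/2}+\varepsilon$.*

Indeed, $E\cap\Omega\subset M$ by (5). So Lemma 8 applies to $A:=\{x\in E\mid f^{b'}(x)=f(x)\}$. It gives $b''\ge0$ with $\sum(b''_t)^{n/2}<\min\{\varepsilon,\delta^{n/2}\}$ and $f^{b''}>f$ on $A$. For $b:=\max\{b',b''\}$ we have $f^b>f$ on $E$, and Proposition 2 applies.

(II) *Suppose that $\sum|b_t|^{n/2}<\infty$, $x\in M$, and $t\in T^b(x)$. Then $b_t>0$ and*

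$$x\in K_t:=\{y\in D\mid f(y)-f_t(y)\le b_t\}.$$

Indeed, the supremum $f(x)$ is not attained, so it is approached along distinct indices. Since $b\in c_0(T)$, it follows that $f^b(x)\ge f(x)$. Hence $f_t(x)+b_t\ge f(x)>f_t(x)$.

*The equality in (14).* An exact family has an active index at each point of $\operatorname{int}D$, because the supremum has a subgradient there. So $\kappa_0(\mathcal F)\le\kappa(\mathcal F)$.

Conversely, suppose that $\|b\|_\infty\le\delta/2$, that $\sum|b_t|^{n/2}<\infty$, and that $T^b(x)\ne\emptyset$ almost everywhere in $\operatorname{int}D$. Let $1<\theta\le2$. By (II), $b':=\theta\max\{b,0\}$ satisfies the hypotheses of (I). Therefore $\kappa(\mathcal F)\le\theta^{n/2}\kappa_0(\mathcal F)$, and we let $\theta\downarrow1$.

*The inequality in (14).* We may assume that $\mu(M)<\infty$. Fix $\delta>0$, $\theta>1$, and an open set $U$ with $M\subset U\subset\operatorname{int}D$ and $\mu(U)<\infty$. Let $x\in M\cap\Omega$. By (11), (12), and the Lebesgue point property, for all sufficiently small $\eta>0$ the ellipsoid $C=C(x,\eta)$ satisfies

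$$C\subset U,\qquad\theta\eta\le\delta,\qquad\alpha_n\eta^{n/2}\le\theta\mu(C),\qquad\max_C\,(f-\ell_x)<\theta\eta. \tag{15}$$

For each such ellipsoid there is a single index $t$ with

$$f_t+\theta\eta>f\quad\text{on }C. \tag{16}$$

To see this, choose $t_j$ with $f_{t_j}(x)\to f(x)$, and $v_j\in\partial f_{t_j}(x)$. The affine functions $f_{t_j}(x)+\langle v_j,\cdot-x\rangle$ lie below $f_{t_j}$, and hence below $f$. Since $f$ is bounded near $x$, the sequence $(v_j)$ is bounded, and its cluster points belong to $\partial f(x)=\{\nabla f(x)\}$. These affine functions therefore converge to $\ell_x$ uniformly on $C$. The last condition in (15) gives (16) for $t=t_j$ with $j$ large.

For fixed $x$ the ellipsoids $C(x,\eta)$ are homothetic. Vitali's theorem applies to such coverings of arbitrary sets, even when the shape depends on the point [17, Chapter IV, section 3]. It provides countably many disjoint ellipsoids $C(x_k,\eta_k)$, satisfying (15), that cover $M\cap\Omega$ up to a null set.

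Let $t_k$ now denote the index given by (16) for the $k$th ellipsoid. Put $b'_t:=\sup\{\theta\eta_k\mid t_k=t\}$, and $b'_t:=0$ for the remaining indices. Then

$$\sum_t(b'_t)^{n/2}\le\theta^{n/2}\sum_k\eta_k^{n/2}\le\theta^{1+n/2}\mu(U)/\alpha_n,$$

and (I) applies. Since $\delta$, $\theta$, and $U$ are arbitrary, $\kappa(\mathcal F)\le\mu(M)/\alpha_n$.

*The affine case.* Fix $\theta>1$. Let $\Omega_m$ be the set of those $x\in\Omega$ for which the conclusion of Lemma 9 holds with $\eta_0=1/m$. These sets increase to $\Omega$.

Suppose that $\|b\|_\infty\le1/m$, that $\sum|b_t|^{n/2}<\infty$, and that $\mathcal F^b$ is exact. By (II), $M$ is covered by the countably many sets $K_t$ with $b_t>0$. Since $f_t$ agrees on $D$ with an affine minorant of $f$, Lemma 9 applies to each $K_t$ that meets $\Omega_m$. Hence

$$\mu(M\cap\Omega_m)\le\theta^n\alpha_n\sum_t|b_t|^{n/2}.$$

It follows that $\mu(M\cap\Omega_m)\le\theta^n\alpha_n\kappa(\mathcal F)$. Letting $m\to\infty$ and then $\theta\downarrow1$, we obtain $\mu(M)\le\alpha_n\kappa(\mathcal F)$. ∎

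**Corollary 11.** (a) *Suppose that the supremum of $\mathcal F$ is attained at almost every point of $\operatorname{int}D$ where $\det\nabla^2f>0$. Then $\mathcal F$ can be made exact with $\sum_t|b_t|^{n/2}$ arbitrarily small. For affine families the converse also holds.*

(b) *Let $f$ be a proper lower semicontinuous convex function on $\mathbb R^n$. The largest value of $\kappa(\mathcal F)$, over all families with supremum $f$, is*

$$\frac{\Gamma(1+n/2)}{(2\pi)^{n/2}}\int_{\operatorname{int}(\operatorname{dom}f)}\sqrt{\det\nabla^2f}\,dx\in[0,+\infty].$$

*Proof.* (a) The hypothesis says that $\mu(M)=0$. Since $\|b\|_\infty^{n/2}\le\sum|b_t|^{n/2}$, the conclusion says that $\kappa(\mathcal F)=0$. Both assertions thus follow from Theorem 10.

(b) The upper bound is (14). For equality, take the family of all functions $\ell-\varepsilon$, where $\ell\le f$ is affine and $\varepsilon>0$. Its supremum is $f$ and is attained nowhere, so $M=\operatorname{int}D$. ∎

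*Remark 1.* For nonaffine families the inequality in (14) can be strict. Let $f_t(x)=\frac12|x|^2-1/t$, $t=1,2,\dots$, so that $\mu(M)=\infty$. Raising any one $f_t$ by $2/t$ gives $f^b>f$ everywhere. By Proposition 2, $\kappa(\mathcal F)=0$.
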